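# A SHORT PROOF OF THE ITERATION BOUND FOR SPARSE SIGNAL RECOVERY VIA ORTHOGONAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal least squares (OLS) is a greedy method for estimating a $K$-sparse signal $\mathbf{x}$ from noisy measurements $\mathbf{y}=\mathbf{\Phi x}+\mathbf{v}$. Li, Zhang, Wen and Li proved that, under a restricted isometry property (RIP), OLS is stable after $\lceil\lambda K\rceil$ iterations, where $\lambda$ can be as small as $2.8$. In this paper, we give a short, self-contained proof of their theorem, with the same hypotheses and the same stability constant. It consists of one inequality for a single iteration and one integration, and it needs no induction, sorting of coefficients or dyadic decomposition. The proof shows that half of the stated iterations suffice. It also gives stable recovery of all $K$-sparse signals in $\lceil(1+\epsilon)K\rceil$ iterations, for $0<\epsilon\le1$, when the isometry constant is at most $\epsilon^2/30$.

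*Mathematics subject classification:* 94A12, 65F22, 65J22.

*Key words:* Sparse signal recovery, Orthogonal least squares (OLS), Restricted isometry property (RIP).

## 1. Introduction

A basic problem of compressed sensing is to estimate a vector $\mathbf{x}\in\mathbb{R}^n$ with at most $K$ nonzero entries, $K\ge1$, from

$$\mathbf{y}=\mathbf{\Phi x}+\mathbf{v}.\tag{1.1}$$

Here $\mathbf{\Phi}\in\mathbb{R}^{m\times n}$ has columns $\mathbf{\Phi}_i$ of unit $\ell_2$-norm, and $\mathbf{v}\in\mathbb{R}^m$ is arbitrary noise. The orthogonal least squares (OLS) algorithm [1] selects columns one at a time, always taking the one that gives the best least squares fit. The related orthogonal matching pursuit (OMP) algorithm takes instead the column most correlated with the residual.

We write $\Omega=\{1,\dots,n\}$ and $T=\operatorname{supp}(\mathbf{x})$. For $\Lambda\subseteq\Omega$, the vector $\mathbf{x}_\Lambda\in\mathbb{R}^n$ is obtained from $\mathbf{x}$ by setting the entries outside $\Lambda$ to zero, and $\mathbf{P}^\perp_\Lambda$ is the orthogonal projection onto $\{\mathbf{\Phi}_i:i\in\Lambda\}^\perp$. Logarithms are natural, and $a_+=\max\{a,0\}$. Algorithm 1.1 fixes the notation for OLS. Ties may be broken in any way.

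> **Algorithm 1.1.** The OLS algorithm
>
> **Input:** $\mathbf{\Phi}$, $\mathbf{y}$, and the number of iterations $k_{\max}$.
>
> **Initialization:** $S^0=\emptyset$, $\mathbf{x}^0=\mathbf{0}$, $\mathbf{r}^0=\mathbf{y}$.
>
> **For** $k=1,\dots,k_{\max}$:
>
> 1. Pick $s^k\in\arg\min_{i\in\Omega}\|\mathbf{P}^\perp_{S^{k-1}\cup\{i\}}\mathbf{y}\|_2$ and set $S^k=S^{k-1}\cup\{s^k\}$.
> 2. Pick $\mathbf{x}^k\in\arg\min_{\operatorname{supp}(\mathbf{z})\subseteq S^k}\|\mathbf{y}-\mathbf{\Phi z}\|_2$.
> 3. Set $\mathbf{r}^k=\mathbf{y}-\mathbf{\Phi x}^k=\mathbf{P}^\perp_{S^k}\mathbf{y}$.
>
> **Output:** $\mathbf{x}^{k_{\max}}$ and $S^{k_{\max}}$.

Guarantees for both algorithms are usually expressed through the restricted isometry property (RIP).

**Definition 1.1** ([2]). *The restricted isometry constant (RIC) $\delta_s$ of $\mathbf{\Phi}$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|\mathbf{z}\|_2^2\le\|\mathbf{\Phi z}\|_2^2\le(1+\delta)\|\mathbf{z}\|_2^2\tag{1.2}$$

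*whenever $\mathbf{z}$ has at most $s$ nonzero entries. If $\delta_s<1$, then $\mathbf{\Phi}$ has the RIP of order $s$.*

Kim, Wang and Shim [3] showed that, for $K\ge4$ and $\mathbf{v}=\mathbf{0}$, the sharp condition for OLS to succeed in exactly $K$ iterations is

$$\delta_{K+1}<\frac{1}{\sqrt K}.\tag{1.3}$$

A condition on the RIC that is independent of $K$ therefore requires extra iterations. Zhang [4] proved that $30K$ iterations of OMP suffice when $\delta_{31K}<1/3$, and Foucart [5] extended this type of result to OLS. Wang and Shim [6] lowered the count for noiseless OMP to $\lceil2.8K\rceil$, for a small enough RIC. Building on [6, 7], Li, Zhang, Wen and Li [8] obtained the same count for OLS with noise, together with an explicit stability constant.

The proof in [8] follows Zhang's scheme. It sorts the missing coefficients, groups them dyadically, chooses a critical scale, chains residual estimates across the scales, and closes an induction on the number of missing indices. The simplest earlier proof known to us of a result of this kind is due to Cohen, Dahmen and DeVore [9]. It propagates an error bound from one sparsity level to a higher one, using an exponential decay estimate, a bound on the number of missing indices, and a distinction between two cases. It does not aim at good constants and uses $104K$ iterations of OMP, so it does not yield the theorem of [8].

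In this paper, we prove that theorem in full by counting the iterations directly. For each $\mu>0$, we bound the total progress made by the iterations whose individual progress is at most $\mu$. When this bound is integrated against $\mathrm{d}\mu/\mu^2$, every iteration contributes $1$ to one side, and every missing coefficient contributes the same constant to the other, whatever its size.

Section 2 states the results and relates them to earlier work. Section 3 proves the main theorem, and Section 4 concludes. Appendix A derives the bound $\lceil(1+\epsilon)K\rceil$ and is not needed for the main theorem.

## 2. Sparse Recovery with OLS

The selection rule enters our analysis only through the following standard fact.

**Lemma 2.1.** *Let $\ell\ge0$ and $g_i=\langle\mathbf{\Phi}_i,\mathbf{r}^\ell\rangle$. Then $g_i=0$ for $i\in S^\ell$, and*

$$g_i^2\le\|\mathbf{r}^\ell\|_2^2-\|\mathbf{r}^{\ell+1}\|_2^2\qquad\text{for all } i\in\Omega.\tag{2.1}$$

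*In particular, $\|\mathbf{r}^\ell\|_2$ is nonincreasing in $\ell$.*

*Proof.* The first claim holds because $\mathbf{r}^\ell=\mathbf{P}^\perp_{S^\ell}\mathbf{y}$. The vector $\mathbf{r}^\ell-g_i\mathbf{\Phi}_i$ is $\mathbf{y}$ minus a combination of the columns indexed by $S^\ell\cup\{i\}$. Hence the selection rule gives $\|\mathbf{r}^{\ell+1}\|_2^2\le\|\mathbf{r}^\ell-g_i\mathbf{\Phi}_i\|_2^2=\|\mathbf{r}^\ell\|_2^2-g_i^2$. □

We now state the main theorem. The bound on the leftmost term of (2.5) is [8, Theorem 2.1]. The bound on the middle term is a by-product of our proof.

**Theorem 2.1.** *Let $k\ge0$, $\theta^k=|T\setminus S^k|$ and $\lambda>0$. Suppose that $\delta=\delta_{k+K+\lfloor\lambda\theta^k\rfloor}<1$ and*

$$\lambda>-\frac{4}{(1-\delta^2)(1-\delta)}\log\left(\frac12-\sqrt{\frac{\delta}{2(1+\delta)}}\right).\tag{2.2}$$

*Put*

$$\eta=\exp\left(-\frac{\lambda(1-\delta^2)(1-\delta)}{4}\right),\tag{2.3}$$

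$$\xi_k=2\left(1-2\sqrt{\frac{(1+\delta)(1-\eta)\eta}{1-\delta}}\right)^{-1}-1.\tag{2.4}$$

*Then $\xi_k\ge1$, and the residuals of OLS satisfy*

$$\|\mathbf{r}^{k+\lceil\lambda\theta^k\rceil}\|_2\le\|\mathbf{r}^{k+\lceil\lambda\theta^k/2\rceil}\|_2\le\xi_k\|\mathbf{v}\|_2.\tag{2.5}$$

*Proof.* See Section 3. □

**Remark 2.1.** Take $k=0$, $|T|=K$ and $\lambda=2.8$. Under the hypothesis for which [8] uses $\lceil2.8K\rceil$ iterations, the same residual bound already holds after $\lceil1.4K\rceil$ iterations.

**Remark 2.2.** As in [8, Theorem 2.2], a bound on the residual gives a bound on the recovery error. Indeed, $\mathbf{\Phi}(\mathbf{x}-\mathbf{x}^\ell)=\mathbf{r}^\ell-\mathbf{v}$, and $\mathbf{x}-\mathbf{x}^\ell$ has at most $K+\ell$ nonzero entries. So if $\delta_{K+\ell}\le\delta<1$, then

$$\sqrt{1-\delta}\,\|\mathbf{x}-\mathbf{x}^\ell\|_2\le\|\mathbf{r}^\ell\|_2+\|\mathbf{v}\|_2.\tag{2.6}$$

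Another choice of parameters in the same proof brings the number of iterations close to $K$.

**Theorem 2.2.** *Let $0<\epsilon\le1$ and $N=\lceil(1+\epsilon)K\rceil$. If $\delta_{K+N}\le\epsilon^2/30$, then*

$$\|\mathbf{r}^N\|_2\le30\epsilon^{-2}\|\mathbf{v}\|_2,\qquad\|\mathbf{x}-\mathbf{x}^N\|_2\le32\epsilon^{-2}\|\mathbf{v}\|_2.$$

*Proof.* See Appendix A. □

**Remark 2.3.** Lemma 2.1 also holds for OMP: apply its proof to the selected index, which maximizes $|g_i|$. Hence both theorems hold for OMP as well.

**Remark 2.4.** Livshitz and Temlyakov [10] proved exact recovery by OMP in $\lceil(1+\epsilon)K\rceil$ iterations for large $K$. Their results hold with high probability for random coefficients, or deterministically for coefficients of comparable size. Theorem 2.2 covers every $K$-sparse signal and allows noise. By the sharpness of (1.3), the factor $1+\epsilon$ cannot be replaced by $1$ under a positive bound on the RIC that is independent of $K$.

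## 3. Proof of Theorem 2.1

Fix $\delta\in[0,1)$ and define

$$F^\ell=T\setminus S^\ell,\qquad p_i=(1+\delta)x_i^2,\qquad u_\ell=\big(\|\mathbf{r}^\ell\|_2-\|\mathbf{v}\|_2\big)_+^2,\qquad d_\ell=\frac{u_\ell-u_{\ell+1}}{1-\delta}.$$

Thus $u_\ell$ measures how far the residual lies above the noise level, and $d_\ell\ge0$ measures the progress of one iteration.

**Lemma 3.1.** *If $\delta_{K+\ell}\le\delta$, then*

$$u_\ell\le\sum_{i\in F^\ell}\min\{p_i,d_\ell\}.\tag{3.1}$$

*Proof.* Let $A=\{i\in F^\ell:p_i>d_\ell\}$ and $B=F^\ell\setminus A$. We must show that $u_\ell\le|A|d_\ell+\sum_{i\in B}p_i$.

The vector $\mathbf{z}=\mathbf{x}-\mathbf{x}_B-\mathbf{x}^\ell$ is supported in $A\cup S^\ell$, and $\mathbf{r}^\ell-\mathbf{\Phi z}=\mathbf{v}+\mathbf{\Phi x}_B$. With $g_i$ as in Lemma 2.1, we get

$$\begin{aligned}
\|\mathbf{r}^\ell\|_2^2-\|\mathbf{v}+\mathbf{\Phi x}_B\|_2^2
&=2\langle\mathbf{r}^\ell,\mathbf{\Phi z}\rangle-\|\mathbf{\Phi z}\|_2^2
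\overset{(a)}{\le}\sum_{i\in A}\big(2g_iz_i-(1-\delta)z_i^2\big)\\
&\overset{(b)}{\le}\sum_{i\in A}\frac{g_i^2}{1-\delta}
\overset{(c)}{\le}\frac{|A|}{1-\delta}\big(\|\mathbf{r}^\ell\|_2^2-\|\mathbf{r}^{\ell+1}\|_2^2\big),
\end{aligned}\tag{3.2}$$

where (a) uses the RIP and $g_i=0$ on $S^\ell$, (b) maximizes each term over $z_i$, and (c) is (2.1).

To remove the noise, let $\varphi(s)=(\sqrt s-\|\mathbf{v}\|_2)_+^2$. This function is nondecreasing and convex on $[0,\infty)$, since its derivative $(1-\|\mathbf{v}\|_2/\sqrt s)_+$ is nonnegative and nondecreasing for $s>0$. We have $\varphi(\|\mathbf{r}^\ell\|_2^2)=u_\ell$, while the triangle inequality and the RIP give

$$\varphi\big(\|\mathbf{v}+\mathbf{\Phi x}_B\|_2^2\big)\le\|\mathbf{\Phi x}_B\|_2^2\le\sum_{i\in B}p_i.$$

If $A=\emptyset$, then (3.2) reads $\|\mathbf{r}^\ell\|_2^2\le\|\mathbf{v}+\mathbf{\Phi x}_B\|_2^2$, and applying $\varphi$ proves the claim. Otherwise $\beta=(1-\delta)/|A|$ lies in $(0,1]$, and (3.2) reads

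$$\|\mathbf{r}^{\ell+1}\|_2^2\le(1-\beta)\|\mathbf{r}^\ell\|_2^2+\beta\|\mathbf{v}+\mathbf{\Phi x}_B\|_2^2.$$

Applying $\varphi$ gives $u_{\ell+1}\le(1-\beta)u_\ell+\beta\sum_{i\in B}p_i$, which rearranges to the claim. □

The next proposition bounds the number of iterations for which the residual can stay large. For Theorem 2.1, only $c=1/2$ is needed.

**Proposition 3.1.** *Let $k\ge0$ and $N\ge1$ be integers with $\delta_{k+K+N-1}\le\delta$. Let $\alpha,c\in(0,1)$ and $q=c\alpha^2(1-\delta)/(1+\delta)$. If $\|\mathbf{r}^{k+N}\|_2>\frac{1+\alpha}{1-\alpha}\|\mathbf{v}\|_2$, then*

$$N\le\frac{\theta^k\log(1/q)}{(1-c)(1-\delta)}.\tag{3.3}$$

*Proof.* Throughout, $\ell$ ranges over $k,\dots,k+N-1$. Since the residual norm is nonincreasing, $(1-\alpha)\|\mathbf{r}^\ell\|_2>(1+\alpha)\|\mathbf{v}\|_2$. Hence

$$\|\mathbf{r}^\ell\|_2-\|\mathbf{v}\|_2>\alpha\big(\|\mathbf{r}^\ell\|_2+\|\mathbf{v}\|_2\big)\overset{(a)}{\ge}\alpha\sqrt{1-\delta}\,\|\mathbf{x}_{F^\ell}\|_2,$$

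where (a) follows from (2.6), because $\mathbf{x}^\ell$ vanishes on $F^\ell$. Squaring and multiplying by $c$ gives

$$c\,u_\ell>q\sum_{i\in F^\ell}p_i.\tag{3.4}$$

In particular $u_\ell>0$, so $d_\ell>0$ by (3.1). Subtracting (3.4) from (3.1) and using $F^\ell\subseteq F^k$, we obtain

$$(1-c)u_\ell\le H(d_\ell),\qquad\text{where}\quad H(\mu)=\sum_{i\in F^k}\big(\min\{p_i,\mu\}-qp_i\big)_+.\tag{3.5}$$

The function $H$ is nonnegative, nondecreasing and independent of $\ell$.

We claim that, for every $\mu>0$,

$$\sum_{\ell:\,d_\ell\le\mu}d_\ell\le\frac{H(\mu)}{(1-c)(1-\delta)}.\tag{3.6}$$

This is clear if the sum is empty. Otherwise let $j$ be its first index. By telescoping, the sum is at most $\sum_{\ell\ge j}d_\ell\le u_j/(1-\delta)$. By (3.5), $(1-c)u_j\le H(d_j)\le H(\mu)$. This proves (3.6).

Now integrate (3.6) over $(0,\infty)$ against $\mathrm{d}\mu/\mu^2$. On the left, each of the $N$ indices $\ell$ contributes

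$$d_\ell\int_{d_\ell}^\infty\frac{\mathrm{d}\mu}{\mu^2}=1.$$

On the right, since $p_i>0$ and $0<q<1$, each of the $\theta^k$ terms of $H$ has integral

$$\int_{qp_i}^{p_i}\frac{\mu-qp_i}{\mu^2}\,\mathrm{d}\mu+\int_{p_i}^\infty\frac{(1-q)p_i}{\mu^2}\,\mathrm{d}\mu=\Big(\log\frac1q-(1-q)\Big)+(1-q)=\log\frac1q.$$

This gives (3.3). □

*Proof of Theorem 2.1.* By (2.3), condition (2.2) says that $\eta<\frac12-\sqrt{\frac{\delta}{2(1+\delta)}}$. Hence $0<\eta<\frac12$ and

$$4\eta(1-\eta)=1-(1-2\eta)^2<\frac{1-\delta}{1+\delta}.$$

So $\alpha=2\sqrt{(1+\delta)(1-\eta)\eta/(1-\delta)}$ lies in $(0,1)$, and $\xi_k=\frac{1+\alpha}{1-\alpha}>1$.

The first inequality in (2.5) follows from Lemma 2.1. If $\theta^k=0$, then $T\subseteq S^k$ and $\|\mathbf{r}^k\|_2\le\|\mathbf{y}-\mathbf{\Phi x}\|_2=\|\mathbf{v}\|_2$, which gives the second.

If $\theta^k\ge1$, take $N=\lceil\lambda\theta^k/2\rceil$ and $c=1/2$. Then $N-1\le\lfloor\lambda\theta^k\rfloor$, so $\delta_{k+K+N-1}\le\delta$. Also $q=2\eta(1-\eta)>\eta$. If $\|\mathbf{r}^{k+N}\|_2>\xi_k\|\mathbf{v}\|_2$, then Proposition 3.1 gives

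$$N<\frac{2\theta^k}{1-\delta}\log\frac1\eta=(1-\delta^2)\frac{\lambda\theta^k}{2}\le N,$$

a contradiction. □

**Remark 3.1.** Estimate (3.2) is the usual one-step inequality of the subject, reproved here for completeness. It goes back to Zhang [4], and versions of it appear as [9, Lemma 2.2] and [8, Lemma C.2]. The lower bound on the residual used for (3.4) is also standard; see [8, (D.13)]. Livshitz and Temlyakov [10] split the missing coefficients into large and small ones to compare the progress of an iteration with a squared coefficient. Counting greedy steps through thresholds on their progress is a continuous analogue of Lovász's analysis of greedy set cover [11]. What we add is the removal of the noise by $\varphi$, and the bound (3.5), in which $H$ does not depend on the indices selected after iteration $k$. That independence makes induction unnecessary.

## 4. Conclusion

We have derived the iteration bound of Li, Zhang, Wen and Li from a one-step inequality and a single integration. The argument keeps their hypotheses and their stability constant, and it needs only half as many iterations. It also shows that OLS and OMP stably recover all $K$-sparse signals in $\lceil(1+\epsilon)K\rceil$ iterations, under a bound on the RIC that depends only on $\epsilon$.

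## Appendix A

**Proof of Theorem 2.2.** In Proposition 3.1, take

$$k=0,\qquad\delta=\frac{\epsilon^2}{30},\qquad\alpha=\frac{1-\delta}{1+\delta},\qquad c=\frac1{1+\epsilon}.$$

Then $\frac{1+\alpha}{1-\alpha}=1/\delta=30\epsilon^{-2}$, and

$$\begin{aligned}
\frac{\log(1/q)}{1-c}
&=\frac{1+\epsilon}{\epsilon}\left(\log(1+\epsilon)+3\log\frac{1+\delta}{1-\delta}\right)\\
&\overset{(a)}{\le}1+\frac\epsilon2+\frac{12\epsilon}{29}
<1+\frac{14\epsilon}{15}
\overset{(b)}{\le}(1+\epsilon)(1-\delta).
\end{aligned}$$

Here (a) uses $1+\epsilon\le2$ together with

$$(1+\epsilon)\log(1+\epsilon)\le\epsilon+\frac{\epsilon^2}{2},\qquad\log\frac{1+\delta}{1-\delta}\le\frac{2\delta}{1-\delta}\le\frac{2\epsilon^2}{29},$$

and (b) uses $(1+\epsilon)\delta\le\epsilon/15$.

If $\|\mathbf{r}^N\|_2>30\epsilon^{-2}\|\mathbf{v}\|_2$, then (3.3) and $\theta^0\le K$ give $N<(1+\epsilon)K$, contrary to the definition of $N$. This proves the first bound. By (2.6),

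$$\|\mathbf{x}-\mathbf{x}^N\|_2\le\sqrt{30/29}\,\big(30\epsilon^{-2}+1\big)\|\mathbf{v}\|_2\le32\epsilon^{-2}\|\mathbf{v}\|_2,$$

which is the second. □
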